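# Optimal Regret in Bayesian Optimization with Gradient Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a sample $f$ of a stationary Gaussian process on $[0,1]^d$ when each query returns the value and the gradient of $f$ in Gaussian noise of variance $\sigma^2$. For $n$ queries, Shekhar and Javidi (2021) obtained cumulative regret $O(d\log^2 n)$ on an event where the maximizer is interior and the path obeys known regularity bounds. Their bound on the expected regret is of order $\sqrt{n\log n}$, and they left lower bounds open. We determine the optimal regret in both senses. In probability, it is $(\frac{\sigma^2}{2}\operatorname{tr}H^{-1}+o(1))\log n$, where $-H$ is the Hessian of $f$ along the face of the cube that contains the maximizer. In expectation, it is $\Theta(\log^3 n)$ for the squared exponential kernel and $\Theta((\log n)^{\max\{3,\,1+(d-2)/(2\nu)\}})$ for Matérn kernels of smoothness $\nu>4$. The results hold in every fixed dimension, with no condition on the location of the maximizer.

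## 1 Introduction

In Bayesian optimization (BO), an agent seeks the maximizer $x^*$ of a function $f\sim\mathcal{GP}(0,K)$ on $\mathcal X=[0,1]^d$. It selects points $x_1,\dots,x_n$ adaptively and incurs the cumulative regret

$$\mathcal R_n=\sum_{t=1}^n\big(f(x^*)-f(x_t)\big).$$

A zeroth-order oracle (ZOO) reveals a noisy value of $f(x_t)$. A first-order oracle (FOO) also reveals a noisy value of $\nabla f(x_t)$.

Shekhar and Javidi (2021, Theorem 2) showed that a FOO permits $\mathcal R_n=O(d\log^2 n)$ with probability at least $1-\delta_0-\delta_1-2/n$. Here $\delta_0$ is the probability that $f$ violates regularity bounds supplied to the algorithm, and $\delta_1$ is the probability that $x^*$ lies on or near the boundary. For a given prior, $\delta_1$ cannot in general be made small, and their bound in expectation (Corollary 2) is $O(d\log^2n+\delta_1\sqrt{n\log n})$. They asked for algorithm-independent lower bounds with a FOO. We improve both upper bounds and prove matching lower bounds.

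### 1.1 Overview of Results

- **Regret in probability.** For twice continuously differentiable paths, we give an algorithm for which $\mathcal R_n/\log n$ converges in probability to $\frac{\sigma^2}{2}\operatorname{tr}H^{-1}$ (Theorem 4). No algorithm attains a smaller constant on a set of positive probability (Theorem 2). This removes a factor $\log n$ from the earlier bound, together with $\delta_0$, $\delta_1$ and the need to know path constants.

- **Expected regret.** For kernels of smoothness $\nu>4$, we give an algorithm with $\mathbb E[\mathcal R_n]=O(\log^\kappa n)$ (Theorem 3), where
$$\kappa=\max\Big\{3,\ 1+\frac{d-2}{2\nu}\Big\}.\tag{1}$$
Every algorithm has $\mathbb E[\mathcal R_n]=\Omega(\log^3n)$, and for Matérn kernels $\mathbb E[\mathcal R_n]=\Omega(\log^\kappa n)$ (Theorem 1). Thus polylogarithmic expected regret is attainable, but the rate $\log^2 n$ is not.

### 1.2 Background

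**Bayesian optimization.** With a ZOO, the classical guarantees are due to Srinivas et al. (2012). Scarlett (2018) proved an $\Omega(\sqrt n)$ lower bound in one dimension. Iwazaki (2025) obtained $\widetilde O(\sqrt n)$ regret with high probability for GP-UCB. Zheng (2026) obtained expected regret $O(\sqrt n\log\log n)$ for the squared exponential kernel by bounding the expected number of near-optimal cells. Our Lemma 3(a) is a weighted form of that count.

**Lower bounds.** Lai (1987) showed that finite-armed bandits with regular priors have Bayes regret of order $\log^2n$; see Atsidakou et al. (2023) for finite-time upper bounds. We follow Lai's idea of integrating the bound of Lai and Robbins (1985) over near-ties. The new feature is that near-ties at the boundary of the cube contribute equally at every spatial scale, which produces a third logarithm. We also use hidden bumps, as in Scarlett et al. (2017), and the likelihood comparison behind the lower bounds of Rissanen (1986).

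**Algorithms using derivatives.** Wu et al. (2017) proved consistency of a knowledge-gradient method with derivatives. We know of no improvement on the FOO bounds of Shekhar and Javidi under a Gaussian process prior. For local root finding, the logarithmic cost of adaptive stochastic approximation goes back to Lai and Robbins (1979). Our Algorithm 2 combines such a scheme with the two-phase structure of Shekhar and Javidi, and its analysis uses the telescoping argument of Hazan et al. (2007). Hall and Yatchew (2007) showed that derivative data reduce the effective dimension of regression, an effect that appears in Lemma 1. Our main geometric estimate, Lemma 3(b), is a first-moment bound in the spirit of the Kac–Rice formula (Azaïs and Wschebor, 2009).

## 2 Preliminaries

### 2.1 Notations

For a continuous function $g$, let $\Delta_g(x)=\max_{\mathcal X}g-g(x)$, and write $\Delta=\Delta_f$. A coordinate $i$ is *free* at $x$ if $0<x_i<1$. The *face* of $x$ consists of the points of $\mathcal X$ that agree with $x$ in its non-free coordinates. We write $\nabla_I$ and $\nabla_I^2$ for the gradient and Hessian in a set $I$ of coordinates. The norm $\|g\|_{C^k}$ is the largest supremum over $\mathcal X$ of the operator norm of a derivative of order at most $k$.

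The reproducing kernel Hilbert space of $K$ on $\mathcal X$ is $\mathcal H$. The symbols $\mathbb E_g,\mathbb P_g$ refer to a run on the fixed objective $g$, while $\mathbb E,\mathbb P,o_P,O_P$ include the prior. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ and $\lesssim$ depend only on $K,d,\nu,\sigma$.

### 2.2 Definitions

**Definition 1 (FOO).** A query at $x_t$ returns $(y_t,g_t)=(f(x_t),\nabla f(x_t))+\zeta_t$, with independent $\zeta_t\sim N(0,\sigma^2I_{d+1})$ and $\sigma>0$. An algorithm may be randomized and may know $n$, $K$ and $\sigma$.

**Definition 2 (Slope).** For $x\in\mathcal X$ and $g\in\mathbb R^d$, let
$$\operatorname{sl}(x,g)=\sup_{z\in\mathcal X\setminus\{x\}}\frac{\langle g,z-x\rangle}{\|z-x\|}.$$
This is 1-Lipschitz in $g$, and it is at least $|g_i|$ whenever $i$ is free at $x$.

**Definition 3 (Regret constant).** Let $I^*$ be the set of free coordinates of $x^*$. Put $H=-\nabla^2_{I^*}f(x^*)$ and $\Lambda=\frac{\sigma^2}{2}\operatorname{tr}H^{-1}$, with $\Lambda=0$ if $I^*$ is empty.

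### 2.3 Assumptions

**Assumption 1.** *The kernel is stationary, with $K(x)=\int e^{i\langle\omega,x\rangle}\widehat K(\omega)\,d\omega$ and $\widehat K>0$ on some nonempty open set. The sample paths are $C^2$.*

**Assumption 2.** *For some $\nu>4$ and all $R\ge1$, $\int_{\|\omega\|>R}\widehat K(\omega)\,d\omega\lesssim R^{-2\nu}$.*

Assumption 2 is used only for the expected regret. By Kolmogorov's criterion it gives $C^4$ paths. The squared exponential and rational quadratic kernels satisfy both assumptions, with every $\nu>4$. The Matérn kernel has $\widehat K(\omega)\asymp(1+\|\omega\|)^{-2\nu-d}$. It satisfies Assumption 1 if $\nu>2$ and both assumptions if $\nu>4$.

We use four standard facts about a centered Gaussian process with $C^k$ paths (Bogachev, 1998, Chapters 2–3).

- **(G1)** The norm $\|f\|_{C^k}$ has sub-Gaussian tails.
- **(G2)** The support of the law of $f$ is the closure of $\mathcal H$ in $C^k$.
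- **(G3)** For linearly independent $\psi_1,\dots,\psi_m\in\mathcal H$, we can write $f=\tilde f+\sum_i\xi_i\psi_i$, where $\xi$ is a nondegenerate Gaussian vector independent of the Gaussian process $\tilde f$.
- **(G4)** For $\phi\in\mathcal H$, the law of $f+\phi$ has a density with respect to that of $f$, and this density has second moment $\exp(\|\phi\|_{\mathcal H}^2)$.

**Claim 1.** *Under Assumption 1:*

*(a) The smooth elements of $\mathcal H$ are dense in $C^k(\mathcal X)$ for every $k$.*

*(b) Almost surely, $x^*$ is unique, $H$ is positive definite, and $\partial_jf(x^*)\neq0$ for all $j\notin I^*$.*

*Proof.* (a) For bounded, compactly supported $g$, the real and imaginary parts of $\int e^{i\langle\omega,x\rangle}g(\omega)\widehat K(\omega)\,d\omega$ are smooth elements of $\mathcal H$. A continuous functional annihilating them defines a compactly supported distribution whose Fourier transform vanishes on an open set. That transform is entire, so the functional is zero.

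(b) A continuous Gaussian process on a compact metric space has an almost surely unique maximizer if all increments between distinct points have positive variance (Kim and Pollard, 1990, Lemma 2.6). Assumption 1 ensures this condition.

Next apply (G3) to $\psi_1,\dots,\psi_d$ whose Jacobian is everywhere within $1/2$ of the identity. Fix a relatively open face with free coordinates $I$, and a set $J\supseteq I$. Given $\tilde f$ and $(\xi_i)_{i\notin J}$, on this face we have $\nabla_Jf(x)=D(x)(\xi_J-\Psi(x))$, with $D$ invertible and $D,\Psi$ of class $C^1$. For $J=I$, Sard's theorem shows that almost surely all critical points on the face are nondegenerate. For $J=I\cup\{j\}$ with $j\notin I$, the image of $\Psi$ is null, so almost surely $\partial_jf\ne0$ at those points. □

Consequently, with $e=x-x^*$ and $e'=(e_j)_{j\notin I^*}$,
$$\Delta(x)=\sum_{j\notin I^*}|\partial_jf(x^*)|\,|e_j|+\tfrac12e_{I^*}^{\top}He_{I^*}+o\big(\|e'\|+\|e_{I^*}\|^2\big).\tag{2}$$

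## 3 Lower Bounds on Regret with FOO

**Theorem 1.** *Under Assumptions 1 and 2, there is $c>0$ such that, for all large $n$, every algorithm satisfies*
$$\mathbb E[\mathcal R_n]\ge c\log^3n.$$
*If also $\widehat K(\omega)\gtrsim(1+\|\omega\|)^{-2\nu-d}$, then $\mathbb E[\mathcal R_n]\ge c\log^\kappa n$, with $\kappa$ as in (1).*

*Proof outline.* The full proof is in Appendix A.

1. An algorithm with small expected regret must, for most $f$, distinguish $f$ from each member of a large family of shifts $f+\phi$ that move the maximizer.
2. With probability $\gtrsim\delta$, the maximizer is a vertex and a second local maximum lies at distance about $r$, with value lower by about $\delta$. This probability bound is uniform in small $r$, provided $\delta\le r^8$.
3. On that event, comparing the two maxima costs $\gtrsim\delta^{-1}\log n$ even with gradients. Summing over about $\log^2n$ dyadic pairs $(r,\delta)$ gives the first bound.
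4. A Matérn prior also forces the algorithm to exclude bumps of width $w\asymp(\log n)^{-1/(2\nu)}$. There are about $w^{-d}$ locations, and each costs $\gtrsim w^2\log n$.

The events in step 2 are rare. The next result concerns typical paths and is proved in Appendix B.

**Theorem 2.** *Under Assumption 1, for every sequence of algorithms and every $\epsilon>0$,*
$$\mathbb P\big(\mathcal R_n\le(\Lambda-\epsilon)\log n\big)\to0.$$

## 4 Improved Upper Bounds on Regret with FOO

### 4.1 Algorithms with FOO access

For $h\in\{1,4^{-1},4^{-2},\dots\}$, let $\mathcal Q_h$ be the family of closed dyadic cubes of side $\sqrt h$ in $\mathcal X$. Put
$$\beta=\sqrt{(4d+6)\log n},\qquad \epsilon_h=\frac{h}{24\sqrt d\,\beta},\qquad h_0=\frac{c_0}{\beta^2},$$
where $c_0$ is the constant in Lemma 2. Write $\mu$ for the current posterior mean and $\operatorname{sd}$ for the posterior standard deviation. The latter depends only on the query locations.

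**Algorithm 1 (`SlopeElim`).** Start with $S=n^{-2}\mathbb Z^d\cap\mathcal X$, and stop whenever the budget is spent. For $h=1,4^{-1},\dots$, as long as $h\ge1/n$, run the following phase.

1. For each $Q\in\mathcal Q_h$ that meets $S$:
   - If $h>h_0$ (a *coarse* phase), query a smallest batch of points in $Q$ that makes $\operatorname{sd}f(x)\le\epsilon_h$ on $Q$.
   - If $h\le h_0$ (a *fine* phase), query a smallest batch of points in $Q\cap S$ that makes $\operatorname{sd}f(x)$ and all $\operatorname{sd}\partial_if(x)$ at most $\epsilon_h$ on $Q\cap S$.
2. Keep in $S$ only those $x$ with $\mu(x)\ge\max_S\mu-h/8$.
3. In a fine phase, also discard those $x$ with $\operatorname{sl}(x,\nabla\mu(x))>h/8$.

Batches may repeat points. After the last phase, spend the remaining budget at a point of $S$, or anywhere if $S$ is empty.

The second algorithm is designed for typical paths. Let $\hat f_m$ be the posterior mean after $m$ independent uniform queries. Let $\varepsilon_m=\mathbb E\|\hat f_m-f\|_{C^2}$, a number determined by $K$, $\sigma$ and $m$.

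**Algorithm 2 (`LocalNewton`).**

1. Make $m=\lceil\sqrt{\log n}\rceil$ uniform queries. Let $\hat x$ maximize $\hat f_m$, let $I$ be its set of free coordinates, and put $A=-\nabla_I^2\hat f_m(\hat x)$.
2. If $I$ is empty or $A$ is not positive definite, query $\hat x$ until the end.
3. Otherwise let $B$ be the part of the face of $\hat x$ within distance $\varepsilon_m^{1/4}$ of $\hat x$. Starting from $z_1=\hat x$, query $z_t$, observe the noisy gradient $g_t$, and update the coordinates in $I$ by
$$z_{t+1}=\Pi_B\big(z_t+t^{-1}A^{-1}g_{t,I}\big).$$
Here $\Pi_B$ is the projection in the norm $\|e\|_A=(e^\top Ae)^{1/2}$.

### 4.2 Regret Bounds

**Theorem 3.** *Under Assumptions 1 and 2, `SlopeElim` satisfies $\mathbb E[\mathcal R_n]=O(\log^\kappa n)$.*

Combining Theorems 1 and 3, and taking $\nu$ large for the infinitely smooth kernels, gives the exact orders.

**Corollary 1.** *In every dimension, the optimal expected regret with a FOO is $\Theta(\log^3n)$ for the squared exponential and rational quadratic kernels. For the Matérn kernel with $\nu>4$, it is $\Theta(\log^3n)$ if $d\le4\nu+2$, and $\Theta((\log n)^{1+(d-2)/(2\nu)})$ otherwise.*

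**Theorem 4.** *Under Assumption 1, `LocalNewton` satisfies $\mathcal R_n/\log n\to\Lambda$ in probability.*

The proof of Theorem 4 is in Appendix D.

**Remark 1.** On the event used by Shekhar and Javidi, $H\succeq\underline c_2I_d$ for their curvature constant $\underline c_2$. There Theorem 4 gives $\mathcal R_n\le(\sigma^2d/(2\underline c_2)+o_P(1))\log n$, in place of $O(d\log^2n)$. By Theorem 2, the constant $\Lambda$ cannot be improved.

### 4.3 Proof of Theorem 3

We use three lemmas, proved in Appendix C. The first two bound the batch sizes. Let $D=\max\{d,4\}$.

**Lemma 1.** *Let $Q\subseteq\mathcal X$ be a cube of side $\ell$, and let $0<\epsilon\le\ell^2$. Some batch of*
$$O\big(\epsilon^{-2}(1+\ell^D\epsilon^{-(D-2)/\nu})\big)$$
*queries in $Q$ makes $\operatorname{sd}f\le\epsilon$ on $Q$.*

**Lemma 2.** *If $c_0$ is small enough, each batch in a fine phase exists and has size $O(\beta^2/h^2)$.*

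The third lemma bounds the cost of a query. Put
$$\mathcal S_h=\{x\in\mathcal X:\Delta(x)\le h,\ \operatorname{sl}(x,\nabla f(x))\le h\}.$$
With the convention $\sup\emptyset=0$, define
$$U_h=\sum_{Q\in\mathcal Q_h:\ \min_Q\Delta\le h}\ \sup_Q\Delta,\qquad \Gamma_h=\sum_{Q\in\mathcal Q_h}\ \sup_{Q\cap\mathcal S_h}\Delta.$$

**Lemma 3.** *(a) $\mathbb E[U_h]\lesssim\sqrt h$. (b) $\mathbb E[\Gamma_h]\lesssim h^2\log(2/h)$.*

*Proof of Theorem 3.* Regret is nonnegative, so we may bound the cost of each phase as though all phases were completed. Let $\mathcal E$ be the event that $\|f\|_{C^2}\le\sqrt n$ and that, after the queries of every phase and at every grid point, $f$ and its partial derivatives are within $\beta$ posterior standard deviations of their posterior means. The posterior is Gaussian, so a union bound and (G1) give $\mathbb P(\mathcal E^c)\lesssim n^{-2}$. Since $\mathcal R_n\le2n\|f\|_\infty$, the Cauchy–Schwarz inequality shows that $\mathcal E^c$ contributes $O(1)$.

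On $\mathcal E$, the values used in step 2 and the gradients used in step 3 have error at most $h/24$. Let $x^\circ$ be a grid point nearest to $x^*$. It shares the non-free coordinates of $x^*$, so $\operatorname{sl}(x^\circ,\nabla f(x^*))\le0$. Hence $\Delta(x^\circ)$ and $\operatorname{sl}(x^\circ,\nabla f(x^\circ))$ are at most $\sqrt d\,n^{-3/2}\le h/24$ for large $n$, and $x^\circ$ is never discarded.

Comparison with $x^\circ$ shows that every survivor of phase $h$ has $\Delta\le h/4$. After a fine phase, every survivor lies in $\mathcal S_{h/4}$. The queries after the last phase therefore cost at most 1 in total.

By Lemmas 1, 2 and 3(a), the coarse phases and the first fine phase have expected cost on $\mathcal E$ at most
$$C\sum_{h>h_0/4}\sqrt h\,\frac{\beta^2}{h^2}\Big(1+h^{D/2}(\beta/h)^{(D-2)/\nu}\Big)\lesssim\beta^5+\beta^{2+(D-2)/\nu}\lesssim\log^\kappa n.$$
The second series is geometric because $\frac{D-3}{2}-\frac{D-2}{\nu}>\frac{D-4}{4}\ge0$.

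By Lemmas 2 and 3(b), each remaining phase has expected cost $O(\beta^2\log(2/h))=O(\log^2n)$ on $\mathcal E$. There are $O(\log n)$ such phases. □

## 5 Conclusion and Future Work

With noisy gradients, the optimal regret on a typical path is $\Lambda\log n$ to first order. The optimal expected regret is larger because of rare near-ties and hidden peaks, but it remains polylogarithmic for the kernels of Corollary 1.

Three questions remain. First, the expected-regret results do not cover Matérn kernels with $\nu\le4$. Second, we have not found the leading constant in Corollary 1 or its dependence on $d$. Third, our two guarantees are asymptotic and use different algorithms, neither designed for computational efficiency. It would be useful to know whether a standard acquisition rule attains either one.

## A Proof of Theorem 1

We may assume $\mathbb E[\mathcal R_n]\le n^{1/4}$. Throughout, $n$ exceeds a threshold that does not depend on the algorithm.

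### A.1 Change of measure

**Lemma 4.** *Let $\Phi\subset\mathcal H$ be a fixed set of at most $n^{1/50}$ functions, each with $\|\phi\|_{\mathcal H}^2\le\frac1{20}\log n$. For all $f$ outside a set of prior probability at most $2n^{-2/25}$, the following holds. Whenever $\phi\in\Phi$ satisfies $\Delta_f+\Delta_{f+\phi}\ge n^{-1/8}$ on $\mathcal X$,*
$$\mathbb E_f\sum_{t=1}^n\big(\phi(x_t)^2+\|\nabla\phi(x_t)\|^2\big)\ge\frac{\sigma^2}{2}\log n.\tag{3}$$

*Proof.* Let $R(g)=\mathbb E_g\sum_t\Delta_g(x_t)$. Markov's inequality gives $\mathbb P(R(f)>\sqrt n)\le n^{-1/4}$. By (G4) and Cauchy–Schwarz,
$$\mathbb P(R(f+\phi)>\sqrt n)\le n^{1/40-1/8}=n^{-1/10}.$$
Outside a set of the stated probability, $R(f)$ and all $R(f+\phi)$ are therefore at most $\sqrt n$.

Let $A=\{\sum_t\Delta_f(x_t)\ge n^{7/8}/2\}$. On $A^c$ we have $\sum_t\Delta_{f+\phi}(x_t)\ge n^{7/8}/2$. Hence
$$\mathbb P_f(A)+\mathbb P_{f+\phi}(A^c)\le4n^{-3/8}.$$
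By the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2), this sum is at least $\frac12\exp(-\mathrm{KL}(\mathbb P_f,\mathbb P_{f+\phi}))$. The divergence is thus at least $\frac14\log n$. By the chain rule, it equals the left side of (3) divided by $2\sigma^2$. □

### A.2 Near-ties at the boundary

Put $\pi(x)=-x_1^3-\sum_{i\ge2}x_i$ and $F(s)=f(se_1)$. Let $r_0$ be a small constant, and consider integer powers $r,\delta$ of two with
$$r\le r_0,\qquad n^{-1/50}\le\delta\le r^8.\tag{4}$$
There are $\Theta(\log^2n)$ such pairs. Let $E_{r,\delta}$ be the event that

- $\|f-\pi\|_{C^3}\le1/2$, and
- $F$ has a local maximum at some $\rho\in[r,2r)$ with $\gamma:=F(0)-F(\rho)\in[\delta,2\delta)$.

The first condition gives $F'''\in[-7,-5]$. Then $F'$ is strictly concave and $F$ has at most one interior local maximum, so these events are disjoint.

**Step 1: $\mathbb P(E_{r,\delta})\gtrsim\delta$.** By Claim 1(a), choose smooth $\psi_1,\psi_2\in\mathcal H$ with $\Psi_j(s):=\psi_j(se_1)=s^j+O(s^3)$. Write
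$$f=f_0+a\psi_1+b\psi_2,\qquad a=F'(0),\quad b=F''(0)/2.$$
The linear map $f\mapsto f_0$ is continuous on $C^3$, fixes $\pi$, and annihilates $\psi_1,\psi_2$. Thus $f_0$ is a function of the residual $\tilde f$ in (G3). By (G2), for a large constant $M$ the event
$$\{\|f_0-\pi\|_{C^3}<1/4,\ \|\tilde f\|_{C^3}\le M\}$$
has positive probability. Condition on $\tilde f$ in this event. The density of $(a,b)$ is then bounded below on $[-1,1]^2$ by a positive constant.

Given $(\rho,\gamma)\in[r,2r)\times[\delta,2\delta)$, consider the equations
$$F'(\rho)=0,\qquad F(0)-F(\rho)-\gamma=0.$$
They are linear in $(a,b)$, with determinant
$$\Psi_2'(\rho)\Psi_1(\rho)-\Psi_1'(\rho)\Psi_2(\rho)=\rho^2(1+O(\rho)).$$
Their constant terms are $O(\rho^2)$ and $O(\rho^3)$, respectively. The solution therefore has $a=O(\rho^2)$ and $b=O(\rho)$, so $\|f-\pi\|_{C^3}\le1/2$ if $r_0$ is small.

Taylor expansion at $\rho$ gives $F''(\rho)=2\gamma/\rho^2+\rho F'''(s')/3\le-\rho$ for some $s'\in(0,\rho)$. Hence $f\in E_{r,\delta}$. The map $(\rho,\gamma)\mapsto(a,b)$ is injective, because the interior local maximum is unique. By implicit differentiation, its Jacobian has absolute value
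$$\frac{|F''(\rho)|}{\rho^2(1+O(\rho))}\gtrsim\frac1r.$$
Its domain has area $r\delta$, so its image has area $\gtrsim\delta$.

**Step 2: the gap on $E_{r,\delta}$.** Hermite interpolation at $0,\rho,\rho$ gives, for some $\theta=\theta(s)\ge5/6$,
$$F(0)-F(s)=s\Big[\frac\gamma\rho-\frac{\gamma(s-\rho)}{\rho^2}+\theta(s-\rho)^2\Big]\ge\frac s2\Big[\frac\gamma\rho+(s-\rho)^2\Big].$$
The inequality uses $2|s-\rho|/\rho\le1+(s-\rho)^2/\rho^2$ and $\gamma\le\rho^3/2$. Also $\partial_if\le-1/2$ on $\mathcal X$ for $i\ge2$. It follows that $x^*=0$ and
$$\begin{aligned}&\Delta(x)\gtrsim r^2\|x\|&&\text{if }x_1\le\rho/2,\\ &\Delta(x)\ge\delta/4+cr\|x-\rho e_1\|^2&&\text{if }x_1>\rho/2.\end{aligned}\tag{5}$$

**Step 3: the shifts.** For each $\rho'\in r^3\mathbb Z\cap[r,2r]$, there is $\psi\in\mathcal H$ with
$$\psi(0)=0,\quad\psi(\rho'e_1)=1,\quad\nabla\psi(0)=\nabla\psi(\rho'e_1)=0,\quad\|\psi\|_{\mathcal H}+\|\psi\|_{C^3}\lesssim r^{-3}.$$

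To see this, express the conditions as successive divided differences. Those of $\psi(se_1)$ at the nodes $0,0,\rho',\rho'$ must equal $0,0,\rho'^{-2},-2\rho'^{-3}$. For $i\ge2$, those of $\partial_i\psi(se_1)$ at $0,\rho'$ must vanish. These functionals are bounded on $C^3$ uniformly in $\rho'$, and the polynomials
$$1,\ x_1,\ x_1^2,\ x_1^2(x_1-\rho'),\quad x_i,\ x_ix_1\ \ (i\ge2)$$
are dual to them. Replace each monomial by a fixed, sufficiently close $C^3$ approximation from $\mathcal H$. The resulting linear system is within $1/2$ of the identity, and its solution gives $\psi$.

Let $\Phi$ consist of all the functions $\phi=4\delta\psi$, as $r,\delta,\rho'$ vary. Their norms in $\mathcal H$ are bounded and $|\Phi|\lesssim n^{1/200}\log^2n$, so Lemma 4 applies.

Fix $f\in E_{r,\delta}$ and take $|\rho'-\rho|\le r^3$. Taylor expansion at $0$ and at $\rho'e_1$ gives
$$\psi(x)^2+\|\nabla\psi(x)\|^2\lesssim\min\big\{r^{-6}\|x\|^2,\ 1+r^{-6}\|x-\rho e_1\|^2\big\}.$$
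Together with (5) and $\delta\le r^8$, this yields
$$\phi^2+\|\nabla\phi\|^2\lesssim\delta\,\Delta\quad\text{on }\mathcal X.\tag{6}$$

Next, $\psi(\rho e_1)=1+O(r^3)\ge3/4$, so $(f+\phi)(\rho e_1)\ge f(0)+\delta$. If $x_1\le\rho/2$, then $|\phi(x)|\lesssim r^5\|x\|$, and (5) gives $(f+\phi)(x)\le f(0)$ for small $r_0$. Thus $\Delta_{f+\phi}\ge\delta$ there, while $\Delta_f\ge\delta/4$ elsewhere. This verifies the separation condition of Lemma 4.

**Step 4: summation.** By (3) and (6), $\mathbb E_f[\mathcal R_n]\gtrsim\delta^{-1}\log n$ on $E_{r,\delta}$ outside the exceptional set. That set has probability at most $2n^{-2/25}=o(\delta)$, uniformly under (4). By Step 1, each pair $(r,\delta)$ contributes $\gtrsim\log n$ to $\mathbb E[\mathcal R_n]$. Summing gives $\mathbb E[\mathcal R_n]\gtrsim\log^3n$.

### A.3 Hidden peaks

Suppose $\widehat K(\omega)\gtrsim(1+\|\omega\|)^{-2\nu-d}$. Rescale a fixed smooth bump of height 2 to width $w$. Place $\asymp w^{-d}$ translates $\phi_j$ with disjoint supports in $\mathcal X\cap\{x_1\ge1/2\}$. Then
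$$\|\phi_j\|_{\mathcal H}^2\lesssim\int\frac{|\hat\phi_j|^2}{\widehat K}\lesssim w^{-2\nu}.$$
Lemma 4 therefore applies with $w=C(\log n)^{-1/(2\nu)}$ and $C$ large.

By (G2), the event $\sup_x|f(x)+x_1|<1/8$ has positive probability. On it, $\Delta_f\ge1/4$ on the support of $\phi_j$, and $\Delta_{f+\phi_j}\ge3/4$ off that support. Since $\phi_j^2+\|\nabla\phi_j\|^2\lesssim w^{-2}$, inequality (3) forces $\gtrsim w^2\log n$ expected queries in each support, unless $f$ is exceptional. Therefore
$$\mathbb E[\mathcal R_n]\gtrsim w^{2-d}\log n\asymp(\log n)^{1+(d-2)/(2\nu)}.\qquad\square$$

## B Proof of Theorem 2

**Lemma 5.** *Fix a unit vector $v$ and an open ball $B$ with center $c$ and radius $\delta<1/2$. Let $N$ be the number of queries outside $B$, and put $k_\delta=((1+\delta)^2+4\delta^2)/(1-\delta)^2$. Then*
$$k_\delta\sum_{t:\,x_t\in B}(\partial_vf(x_t))^2+\frac{CN}{\log^2n}\ge(\sigma^2-o_P(1))\log n,$$
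*where the constant and the error term may depend on $v$ and $B$.*

*Proof.* Choose $\psi\in\mathcal H$ within $\delta$ of $\langle v,x-c\rangle$ in $C^1$, and write $f=\tilde f+\theta\psi$ by (G3). Given $\tilde f$ and the algorithm's random seed, let $p_\theta$ be the density of the observations. Let $\bar p$ be its mixture over the prior of $\theta$.

The ratio $p_\theta/\bar p$ is the posterior density at $\theta$ divided by the prior density. The posterior is Gaussian with variance at most $4\sigma^2/n$, and the standardized posterior error is standard normal. Hence
$$\log(p_\theta/\bar p)\ge\tfrac12\log n-O_P(1).$$

For $\vartheta\in\{j/\log n:j\in\mathbb Z,\ |j|\le\log^2n\}$, let $q_\vartheta$ be the density obtained by generating observation $t$ with the predictable parameter
$$\theta_t=\begin{cases}-\partial_v\tilde f(x_t)/\partial_v\psi(x_t),&x_t\in B,\\ \vartheta,&x_t\notin B.\end{cases}$$
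Each ratio $q_\vartheta/\bar p$ has mean one, so $\max_\vartheta\log(q_\vartheta/\bar p)\le2\log\log n+O_P(1)$. Take $\vartheta$ nearest to $\theta$. Then
$$\log(p_\theta/q_\vartheta)\ge(\tfrac12-o_P(1))\log n,$$
and $|\theta-\vartheta|\le1/\log n$ with probability tending to one.

Given $\theta$, we have $\log(p_\theta/q_\vartheta)=V/(2\sigma^2)+M$, where
$$V=\sum_t(\theta-\theta_t)^2\big(\psi(x_t)^2+\|\nabla\psi(x_t)\|^2\big)$$
and $M$ is a sum of conditionally centered Gaussian increments with predictable variation $V/\sigma^2$. Stop this sum before its variation exceeds $\log n$. Chebyshev's inequality then gives $M\mathbf 1\{V\le\sigma^2\log n\}=O_P(\sqrt{\log n})$. It follows that $V\ge(\sigma^2-o_P(1))\log n$.

For $x_t\in B$, we have $\theta-\theta_t=\partial_vf(x_t)/\partial_v\psi(x_t)$. On $B\cap\mathcal X$ we also have $|\psi|\le2\delta$, $\|\nabla\psi\|\le1+\delta$ and $\partial_v\psi\ge1-\delta$. Each term of $V$ with $x_t\notin B$ is at most $C(\theta-\vartheta)^2$. These bounds give the lemma. □

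To prove the theorem, fix $\epsilon\in(0,1)$ and let $\lambda_j$ be the eigenvalues of $H$. In the notation of (2),
$$\nabla_{I^*}f(x)=-He_{I^*}+o(\|e_{I^*}\|)+O(\|e'\|).$$
By this and (2), almost every $f$ admits a ball $B\ni x^*$ with $k_\delta\le1+\epsilon$, and unit vectors $v_j$ supported on $I^*$ and close to orthonormal eigenvectors of $H$, such that
$$\Delta(x)\ge\frac{1-\epsilon}{2}\sum_j\frac{(\partial_{v_j}f(x))^2}{\lambda_j}\qquad\text{on }B\cap\mathcal X.$$
The ball and vectors can be taken from fixed countable families. It therefore suffices to work on the event that one given choice has these properties.

On that event $\inf_{\mathcal X\setminus B}\Delta>0$, so $\mathcal R_n\le\Lambda\log n$ implies $N=O_P(\log n)$. Applying Lemma 5 to each $v_j$ then gives
$$\mathcal R_n\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Lambda-o_P(1)\Big)\log n.$$
Since $\epsilon$ is arbitrary and $\Lambda$ is almost surely finite, the theorem follows. □

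## C Details of Proof of Theorem 3

In C.1 and C.2, we use that the posterior variance is at most the prior mean squared error of any linear estimator based on the new batch, with the batch locations regarded as fixed.

### C.1 Proof of Lemma 1

It suffices to reach accuracy $O(\epsilon)$ and then rescale $\epsilon$. Put
$$w=\min\{\ell,\epsilon^{1/\nu}\}\ge\sqrt\epsilon,\qquad\tau=w/\ell,\qquad V=1+\ell^2\tau^{2-D}.$$
Divide $Q$ into $N$ equal subcubes of side $a$, with $V\epsilon^{-2}\le N\le2^dV\epsilon^{-2}$. This $N$ obeys the stated bound, and
$$(a/w)^d=\tau^{-d}/N\le\epsilon^2/w^2\le\epsilon.\tag{7}$$

**An integral representation.** Fix $x\in Q$. Multiplying a rescaled bump by a suitable polynomial gives a smooth $\phi$ supported in $Q$ such that $|\phi|+\ell\|\nabla\phi\|\lesssim\ell^{-d}$ and $\int\phi q=q(x)$ for every polynomial $q$ of degree at most $\lfloor\nu\rfloor$. As in Sobolev's integral representation, define
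$$\phi_t(z)=t^{-d}\phi\Big(x+\frac{z-x}{t}\Big),\qquad k_t(z)=\phi_t(z)\frac{z-x}{t},\qquad k=-\int_\tau^1k_t\,dt.$$
For $t\le1$, these functions are supported in $Q$. Since $\frac d{dt}\int\phi_tf=\int\langle k_t,\nabla f\rangle$,
$$\int\phi_\tau f=\int\big(\phi f+\langle k,\nabla f\rangle\big).\tag{8}$$
The kernel $\phi_\tau$ reproduces the same polynomials, has bounded $L^1$ norm, and is supported within $O(w)$ of $x$. Taylor expansion of $e^{i\langle\omega,z-x\rangle}$ and Assumption 2 therefore give
$$\mathbb E\Big(f(x)-\int\phi_\tau f\Big)^2\lesssim\int\min\{1,w\|\omega\|\}^{2\lfloor\nu\rfloor+2}\widehat K(\omega)\,d\omega\lesssim w^{2\nu}\le\epsilon^2.$$

**Discretization.** Let $b_j$ be $a^d$ times the supremum of $|\phi|+w\|\nabla\phi\|+\|k\|+w\|\nabla k\|$ on subcube $j$. For $t\ge\tau$, the support of $k_t$ meets $O(Nt^d)$ subcubes, and $a^d(\|k_t\|+w\|\nabla k_t\|)\lesssim\ell t^{-d}/N$. Minkowski's inequality gives
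$$\Big(\sum_jb_j^2\Big)^{1/2}\lesssim N^{-1/2}\Big(1+\ell\int_\tau^1t^{-D/2}dt\Big)\lesssim\sqrt{V/N}\le\epsilon.$$

Take an independent uniform point $Z_j$ in each subcube, and estimate (8) by
$$a^d\sum_j\big(\phi(Z_j)y_j+\langle k(Z_j),g_j\rangle\big).$$
For every choice of the points, the oracle noise contributes variance $O(\epsilon^2)$.

Given $f$, the quadrature error is a sum of independent centered variables with ranges $O(\|f\|_{C^2}b_ja/w)$. Let $x$ range over an $\epsilon$-net of $Q$ of size $O(\epsilon^{-d})$. By Hoeffding's inequality and (7), the largest squared quadrature error over the net has expectation
$$O\big(\epsilon^{2+2/d}\log(2/\epsilon)\big)=O(\epsilon^2).$$
Hence some deterministic choice of the $Z_j$ gives mean squared error $O(\epsilon^2)$ at all net points. The bound extends to $Q$ because $\mathbb E(f(x)-f(x'))^2\lesssim\|x-x'\|^2$. □

### C.2 Proof of Lemma 2

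We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Take a basis $q_1,\dots,q_m$ of the polynomials of degree at most two restricted to $Q\cap S$, so that $m\le\binom{d+2}{2}$. Choose $z_1,\dots,z_m\in Q\cap S$ to maximize $|\det(q_i(z_j))|$. By Cramer's rule, each $x\in Q\cap S$ has weights $|w_j|\le1$ with $q(x)=\sum_jw_jq(z_j)$ for all such polynomials $q$.

For $u\in\{f,\partial_1f,\dots,\partial_df\}$, Taylor's theorem gives
$$\Big|u(x)-\sum_jw_ju(z_j)\Big|\lesssim\|f\|_{C^4}h^{3/2}.$$
Querying each $z_j$ a total of $N$ times thus gives mean squared error at most $Ch^3+m\sigma^2/N$. If $h\le c_0/\beta^2$ with $c_0$ small, then $Ch^3\le\epsilon_h^2/2$. Take $N=\lceil2m\sigma^2/\epsilon_h^2\rceil$. □

### C.3 Proof of Lemma 3

**Reduction to Lebesgue measure.** Let $\mathcal P$ be the space of polynomials of degree at most three, with the Euclidean norm on coefficients. By Claim 1(a), there is a linear map $T:\mathcal P\to\mathcal H$ with $\|Tq-q\|_{C^3}\le\delta\|q\|$, where $\delta$ is a small constant depending on $d$.

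Fix $f_0\in C^4$ and an integer $L\ge1$. Let $\mathfrak m$ be the image of Lebesgue measure under $q\mapsto f=f_0+Tq$, restricted to $\{\|f\|_{C^4}\le L\}$. It suffices to bound the $\mathfrak m$-integrals of $U_h$ and $\Gamma_h$ with constants that are polynomial in $L$ and independent of $f_0$.

Indeed, write $f=\tilde f+T\xi$ by (G3). On $\{L-1<\|f\|_{C^4}\le L\}$, either $\|\tilde f\|_{C^4}\ge(L-1)/2$ or $\|\xi\|\ge c(L-1)$. The density of $\xi$ there is at most
$$Ce^{-cL^2}+C\,\mathbf 1\{\|\tilde f\|_{C^4}\ge(L-1)/2\}.$$
Its mean is $O(e^{-c'L^2})$ by (G1), so we can sum over $L$.

*For the rest of this proof, implicit constants may grow polynomially in $L$.* If $f$ has several maximizers, $x^*$ denotes any one of them. Put $\ell=\sqrt h$.

**Two estimates at a fixed point.** Fix a point $c\in\mathcal X$. The map from $q$ to the cubic Taylor polynomial of $Tq$ at $c$ is within $C_d\delta$ of the identity. The Taylor coefficients of $f$ at $c$ are therefore affine coordinates for $q$. In them, $\mathfrak m$ has density $O(1)$ and is supported in a box of side $O(1)$.

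For $k\in\{1,2\}$, let $A$ be a Borel set of values of $j_kf(c)=(\nabla f(c),\dots,\nabla^kf(c))$, and let $|A|$ be its Lebesgue measure within the box. Then
$$\mathfrak m\big(j_kf(c)\in A\big)\lesssim|A|,\tag{9}$$
$$\mathfrak m\big(j_kf(c)\in A,\ \Delta(c)\le\epsilon,\ \|x^*-c\|\ge r\big)\lesssim|A|\,\frac{\epsilon}{r^{k+1}}.\tag{10}$$

The first bound is immediate. For the second, $x^*$ must lie in one of the $2d$ sets
$$Z=\{z\in\mathcal X:\|z-c\|\ge r,\ \pm(z_i-c_i)\ge\|z-c\|/\sqrt d\}.$$
Vary the Taylor coefficient of $p(z)=(\pm(z_i-c_i))^{k+1}$ and keep all others fixed. This preserves $f(c)$ and $j_kf(c)$. It adds to $f$ a multiple of a function $\psi$ with $|\psi(z)-p(z)|\le C_d\delta\|z-c\|^3$. For small $\delta$, we have $\psi\gtrsim r^{k+1}$ on $Z$. Hence $\max_Zf-f(c)$ increases at rate $\gtrsim r^{k+1}$, and it lies in $[0,\epsilon]$ only on an interval of length $O(\epsilon/r^{k+1})$. Fubini's theorem gives (10).

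**Part (a).** Suppose $x\in Q$ has $\Delta(x)\le h$, and $Q$ touches neither $\{x_i=0\}$ nor $\{x_i=1\}$. Then $x\pm\ell e_i\in\mathcal X$, and $f(x\pm\ell e_i)\le f(x)+h$ forces $|\partial_if|\lesssim\ell$ on $Q$.

There are $O(\ell^{-j})$ cubes with exactly $j$ such coordinates $i$. By (9) at its center, each meets $\{\Delta\le h\}$ on a set of measure $O(\ell^j)$. When it does, $\sup_Q\Delta\lesssim\ell$. This proves (a).

**Part (b): setup.** Write $y=x^*$. For $x\in\mathcal S_h\setminus\{y\}$, put
$$\varrho=\|x-y\|,\qquad u=(x-y)/\varrho,\qquad G(s)=\Delta(y+su).$$
Then $G\ge0$, $G(0)=0$, and the slope condition gives $G'(\varrho)\le h$. Thus $\Delta(x)\lesssim h\varrho+\varrho^2$. Points with $\varrho\le2\sqrt d\,h$ lie in $O(1)$ cubes and contribute $O(h^2)$ to $\Gamma_h$.

Sort the remaining points by the dyadic scale $r\ge\sqrt d\,h$ with $\varrho\in[r,2r)$. There are $O(\log(2/h))$ scales. We show that each contributes $O(h^2)$ to $\int\Gamma_h\,d\mathfrak m$.

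Fix the faces of $x$ and $y$, and let $I$ and $J$ be their sets of free coordinates. There are $O(1)$ choices. We will round $x$ to a nearest point $c$ of $a\mathbb Z^d\cap\mathcal X$, with $a=h$ or $a=\ell$. Rounding changes only coordinates in $I$, so
$$\|\nabla_If(c)\|\lesssim a,\qquad\Delta(c)\le\Delta(x)+O(a^2).$$
Also $\|c-y\|\ge r/2$ whenever $r\ge\sqrt d\,a$. Each $c$ accounts for $O(1)$ cubes of $\mathcal Q_h$. By the *count* of a case, we mean the $\mathfrak m$-integral of the number of points $c$ arising from it.

**Case 1: $\Delta(x)\le2h\varrho$.** Take $a=h$. There are $O(h^{-|I|})$ possible points $c$, and the gradient condition at each has volume $O(h^{|I|})$. Also $\Delta(c)\lesssim hr$. By (10) with $k=1$, the count is $O(h/r)$. Each counted point costs $O(hr)$, so the contribution is $O(h^2)$.

In all other cases,
$$2\varrho G'(\varrho)\le2h\varrho<G(\varrho).\tag{11}$$
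Since $\Delta(x)\le h$, it suffices to show that their count is $O(h)$. If $r\ge1/100$, the computation in Case 1 with $\Delta(c)\lesssim h$ gives a count $O(h/r^2)=O(h)$.

Assume from now on that $r<1/100$. Then $x$ and $y$ agree outside $P=I\cup J$. Call $i\in P$ *tight* if $x_i$ is within $10r$ of $\{0,1\}$. The other coordinates of $P$ are free at both points. Fix also the set of tight coordinates.

**Case 2: at least two tight coordinates.** Take $a=h$. A tight coordinate $i\in I$ restricts $c_i$ to $O(r/h)$ values. A tight coordinate $i\in J\setminus I$ forces $|\partial_if(c)|\lesssim r$, since $\partial_if(y)=0$. Either restriction gains a factor $O(r)$. By (10) with $k=1$, the count is $O(r^2\cdot h/r^2)=O(h)$.

**Preparation for the last two cases.** Take $a=\ell$ and $k=2$, and write $p=|P|$. If $j_2f(c)$ must lie in a set $A_c$, then the count is
$$\lesssim\min\{1,h/r^3\}\sum_c|A_c|.\tag{12}$$
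This follows from (9) and (10) when $r\ge\sqrt d\,\ell$. Otherwise $h/r^3\gtrsim1$, and (9) suffices.

Let $\lambda(z)$ be the largest eigenvalue of $\nabla^2_Pf(z)$, and let $v$ be a corresponding unit eigenvector at $z=c$. The condition $|\lambda(c)|\lesssim\eta$ confines the Hessian to a set of volume $O(\eta)$, as one sees by adding multiples of the identity. If this condition holds and $\ell\lesssim\eta$, then
$$\nabla_Pf(c)-\nabla_Pf(x)=\nabla_P^2f(c)(c-x)_P+O(\ell^2)$$
lies in
$$E_\eta=\{g\in\mathbb R^P:\|g\|\lesssim\ell,\ |\langle v,g\rangle|\lesssim\eta\ell\}.$$
This set is determined by the Hessian at $c$ and has volume $O(\eta\ell^p)$. It absorbs errors of size $O(h)$ after its constants are enlarged.

**Case 3: no tight coordinate.** Here $I=J=P$, and $G(s)=a_2s^2+a_3s^3+O(s^4)$ with $a_2\ge0$. Both points $y\pm4\varrho u$ lie in $\mathcal X$, so $G(\pm4\varrho)\ge0$. This fact and (11) give, respectively,
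$$4|a_3|\varrho\le a_2+O(r^2),\qquad3a_2+5a_3\varrho\le O(r^2).$$
Hence $a_2=O(r^2)$ and $a_3=O(r)$. It follows that $\Delta(x)=O(r^4)$ and $\lambda(x)\ge-G''(\varrho)\ge-O(r^2)$.

For every unit vector $w$ supported on $P$,
$$r^2w^\top\nabla^2f(x)w+O(r^4)=f(x+rw)+f(x-rw)-2f(x)\le2\Delta(x).$$
Thus $|\lambda(x)|\lesssim r^2$, and $|\lambda(c)|\lesssim\eta:=r^2+\ell$.

Since $\nabla_Pf(x)=O(h)$, we have $\nabla_Pf(c)\in E_\eta$. There are $O(\ell^{-p})$ points $c$, so $\sum_c|A_c|\lesssim\eta^2\lesssim r^4+h$. By (12), the count is $O(h)$.

**Case 4: exactly one tight coordinate.** After relabeling and reflecting, suppose it is coordinate 1 and $x_1\le10r$. We first show that
$$\Delta(x)\lesssim r^3,\qquad\ell\lesssim r,\qquad|\lambda(c)|\lesssim r.\tag{13}$$
The second bound follows from the first and (11). Given the second, it suffices to prove the third at $x$ or at $y$.

Suppose $y_1>0$. Then $J=P$ and $G(s)=a_2s^2+O(s^3)$ with $a_2\ge0$. By (11), $a_2=O(r)$, so $\Delta(x)\lesssim r^3$. Since $y$ is a maximizer, $-2a_2\le\lambda(y)\le0$. This proves (13).

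Suppose instead that $y_1=0$. Then $I=P$, $u_1>0$ and $y+4\varrho u\in\mathcal X$. Write $G(s)=a_1s+a_2s^2+O(s^3)$ with $a_1\ge0$. The inequality $G(4\varrho)\ge0$ and (11) give
$$a_1+4a_2\varrho\ge-O(r^2),\qquad a_1+3a_2\varrho\le O(r^2).$$
Thus $a_2=O(r)$ and $a_1=O(r^2)$. Hence $\Delta(x)\lesssim r^3$, $h\lesssim r^2$, and $\lambda(x)\ge-G''(\varrho)\ge-O(r)$. For every unit vector $w$ supported on $P$, at least one of $x\pm rw$ lies in $\mathcal X$. Taylor expansion to that point gives
$$\tfrac12r^2w^\top\nabla^2f(x)w\le\Delta(x)+O(hr+r^3)\lesssim r^3.$$
So $\lambda(x)\le O(r)$, and (13) holds again.

We now count, according to whether coordinate 1 is free at $x$.

- If $1\in I$, then $\nabla_Pf(c)\in E_r$. Tightness leaves $O(r\ell^{-p})$ possible points $c$.
- If $1\notin I$, there are $O(\ell^{1-p})$ possible points $c$, and $\nabla_Pf(x)=\tau e_1+O(h)$ for some $\tau$. In this situation $\nabla_Pf(y)=0$, so $\nabla_Pf(x)=\nabla_P^2f(c)(x-y)_P+O(r^2)$. Hence $|\tau|\lesssim r$ and $|\tau v_1|\lesssim r^2$. Divide the interval of such $\tau$ into $\lceil r/\ell\rceil$ equal pieces. On each piece, $\tau$ varies by $O(\ell)$ and $\tau v_1$ by $O(r\ell)$. Thus $\nabla_Pf(c)$ lies in $O(r/\ell)$ translates of $E_r$, determined by the Hessian at $c$.

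In both situations, including the factor $O(r)$ from the Hessian condition gives
$$\sum_c|A_c|\lesssim r\ell^{-p}\cdot r\ell^p\cdot r=r^3.$$
By (12), the count is $O(h)$. This completes the proof of (b). □

## D Proof of Theorem 4

An infinite sequence of uniform queries determines $f$, because $m^{-1}\sum_{t\le m}y_tq(x_t)\to\int fq$ almost surely for every monomial $q$. Martingale convergence in the separable space $C^2(\mathcal X)$ therefore gives $\varepsilon_m\to0$. By Markov's inequality, $\|\hat f_m-f\|_{C^2}\le\varepsilon_m^{3/4}$ with probability tending to one.

By (2), Claim 1(b) and compactness, $\Delta(x)\ge c_f\|x-x^*\|^2$ on $\mathcal X$ for some random $c_f>0$. Hence $\|\hat x-x^*\|=O_P(\varepsilon_m^{3/8})$.

With probability tending to one, the coordinates in $I^*$ are then free at $\hat x$, and $\partial_j\hat f_m(\hat x)\ne0$ for all $j\notin I^*$. The latter forces $\hat x_j\in\{0,1\}$, and hence $\hat x_j=x_j^*$. Thus $I=I^*$, $x^*\in B$ and $A=H+o_P(1)$. If $I^*$ is empty, the second phase has no regret.

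Otherwise put $e_t=(z_t-x^*)_I$. Projection does not increase the $A$-distance to $x^*$, so
$$-\langle g_{t,I},e_t\rangle\le\frac t2\big(\|e_t\|_A^2-\|e_{t+1}\|_A^2\big)+\frac1{2t}\|g_{t,I}\|_{A^{-1}}^2.$$
Let $\mathcal F_n$ be generated by $f$ and the first phase. Summing over $t$ and taking conditional expectations gives
$$\mathbb E\Big[\sum_t\Big(-\langle\nabla_If(z_t),e_t\rangle-\tfrac12\|e_t\|_A^2\Big)\,\Big|\,\mathcal F_n\Big]\le\frac{1+\log n}{2}\Big(\sigma^2\operatorname{tr}A^{-1}+\sup_B\|\nabla_If\|_{A^{-1}}^2\Big).$$

The diameter of $B$ tends to zero. Uniformly on $B$, we therefore have $-\nabla_I^2f=A+o_P(1)$ and $\nabla_If=o_P(1)$, with $\mathcal F_n$-measurable error bounds. Each summand on the left is then $(1+o_P(1))\Delta(z_t)$, uniformly in $t$. The first phase costs at most $2m\|f\|_\infty=o_P(\log n)$. Writing $X_n=\mathcal R_n/\log n$, we obtain
$$\mathbb E[X_n\mid\mathcal F_n]\le\Lambda+o_P(1).\tag{14}$$

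By Theorem 2, $(\Lambda-X_n)_+\to0$ in probability. This variable is at most $\Lambda$, which is finite and $\mathcal F_n$-measurable, so its conditional expectation also tends to zero in probability. With (14), this gives $\mathbb E[|X_n-\Lambda|\mid\mathcal F_n]=o_P(1)$. The conditional Markov inequality now yields $X_n\to\Lambda$ in probability. □
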